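\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\jstar}{j^{\ast}}
\newcommand{\ilog}[1]{\log^{(#1)}}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\Exp}{Exp}
\renewcommand{\epsilon}{\varepsilon}

\title{The Sample Complexity of Rejection Sampling with $k$ Acceptances, with Applications to Prophet Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selection rule inspects $n$ independent proposals from a distribution $\mu$ and returns one of them, aiming at a target law $\nu$. A rejection sampler must instead decide on each proposal as it arrives, and it accepts only once. We ask how many proposals a sampler that may accept $k$ times needs in order to match, for every pair $\mu,\nu$, the best selection rule on $n$ proposals. For exact sampling we determine this number exactly, for all $n$ and $k$. When $n\ge2$, it is infinite for $k=1$ and equals $1+\lceil \log n/\log\frac{n}{n-1}\rceil$ for $k=2$. For all $k\ge2$ it is $n\ilog{k-1}n+O(n)$, where $\ilog{j}$ is the $j$-fold logarithm, and at total variation error $\epsilon$ it is $n\min\{\ilog{k-1}n,\ilog{k+1}(1/\epsilon)\}+O(n)$. With no extra proposals all $n$ acceptances are needed, but one extra proposal lowers this to $(e+o(1))\log n$. We then show that the same formulas give the competition complexity of the i.i.d.\ prophet inequality with $k$ choices, which was previously understood only for one choice.
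\end{abstract}

\section{Introduction}

Independent proposals from a distribution $\mu$ arrive one at a time, and we wish to end up holding one whose law is $\nu$. The rejection sampler of von Neumann \citep{vN51} accepts a single proposal and never reconsiders. At the other extreme are the \emph{selection rules} of Block and Polyanskiy \citep{BP23}, which see all $n$ proposals before choosing. They showed that, over the class of pairs with $f$-divergence at most $D$, reaching total variation error $\epsilon$ takes $\widetilde\Theta((f')^{-1}(D/\epsilon))$ proposals, and that a truncated rejection sampler attains this. In the worst case over such a class, hindsight is therefore worth little.

For a fixed pair, hindsight can be worth an unbounded amount. Let $\mu=N(0,I_2)$ and $\nu=N(0,I_2/n)$ with $n\ge 2$. The shortest of $n$ proposals has law exactly $\nu$, yet no sampler that accepts once can produce $\nu$ from any fixed number of proposals. One can of course hold on to the shortest proposal seen so far, but this may accept all $n$ of them. If an acceptance is a commitment, such as storing, transmitting or publishing a candidate, it is natural to place a hard limit on their number. This leads to the following question:
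\begin{quotation}
\textit{How many proposals does a sampler that may accept at most $k$ times need in order to be as accurate, on every pair $\mu,\nu$, as the best selection rule on $n$ proposals?}
\end{quotation}
We have not found this question in the literature for $k\ge2$. Write $N_k(n,\epsilon)$ for the answer at error $\epsilon$. We show that it is governed by the array
\begin{equation}\label{eq:rec}
b_0(m)=b_k(0)=n,\qquad b_k(m+1)=b_k(m)\left(1-\frac{1}{b_{k-1}(m)}\right)_+ ,
\end{equation}
and that for exact sampling
\[
N_k(n,0)=\min\{m: b_k(m)=0\}.
\]
For example, whatever a selection rule does with $10$ proposals can be done with $23$ proposals and two acceptances, with $13$ and three, or with $11$ and four. None of these proposal counts can be lowered. The optimal sampler is simple. It gives each proposal an exponential score, and it replaces the current candidate only when a newcomer beats it by a prescribed factor.

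The closest earlier result concerns prophet inequalities. Brustle, Correa, D\"utting and Verdugo \citep{BCDV24} asked how many i.i.d.\ rewards a gambler with one choice must see in order to earn a $1-\epsilon$ fraction of the expected maximum of $n$ rewards. They showed that $\Theta(n\log\log(1/\epsilon))$ rewards are needed and suffice, and that no finite number suffices when $\epsilon=0$. Our results show that a second choice removes this impossibility, and that every further choice takes one more logarithm of the overhead.

Related work is discussed in Appendix~\ref{app:related}. Our contributions are as follows.
\begin{itemize}
\item In Theorems~\ref{thm:upper} and~\ref{thm:lower}, we give a sampler and a lower bound that match exactly at $\epsilon=0$, for all $n$ and $k$.
\item In Theorem~\ref{thm:rates}, we determine $N_k(n,\epsilon)$ to within an additive $20n$, for all $n$, all $k\ge2$ and all $\epsilon$. In particular, about $\log^* n$ acceptances are necessary and sufficient for exact sampling with $O(n)$ proposals.
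\item In Theorem~\ref{thm:few}, we find the number of acceptances needed when only $s\le n$ extra proposals are available, including the leading constant.
\item In Section~\ref{sec:prophet}, we transfer these results to the i.i.d.\ prophet inequality with $k$ choices.
\end{itemize}

\paragraph{Notation} Logarithms are natural, $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. We set $\ilog{0}x=x$ and $\ilog{j+1}x=\max\{1,\log\ilog{j}x\}$, with $\ilog{j}\infty=\infty$ and $1/0=\infty$. For $x\ge1$, $\log^*x$ is the least $j\ge0$ with $\ilog{j}x=1$. The exponential law with rate $\beta$ is $\Exp(\beta)$, and $P_Y$ is the law of $Y$. Total variation is $\tv(P,Q)=\sup_A|P(A)-Q(A)|$.

\section{Problem Setup and Notation}\label{sec:setup}

Let $\mu,\nu$ be probability measures on an arbitrary measurable space, and let $X_1,X_2,\dots\sim\mu$ be independent. As in \citep{BP23}, a \emph{selection rule} on $n$ proposals is a random index $\jstar\in[n]$ that may depend on $X_1,\dots,X_n$ and on independent randomness. Its output is $X_{\jstar}$, and its error is $\tv(P_{X_{\jstar}},\nu)$. Rules may depend on $\mu$ and $\nu$.

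\begin{definition}
A \emph{$k$-acceptance rule} on $m$ proposals sees $X_1,\dots,X_m$ in order. At time $t$ it irrevocably accepts or discards $X_t$, using only $X_1,\dots,X_t$ and independent randomness. It accepts at least one and at most $k$ proposals, and at the end it outputs one of the accepted proposals.
\end{definition}

Our samplers always output the last proposal they accept, so they store one proposal at a time. Our lower bounds allow the rule to store all $k$.

\begin{example}[Rejection Sampling]
Accept the first proposal that passes von Neumann's test, and accept $X_m$ if none has passed. This is a $1$-acceptance rule.
\end{example}

\begin{example}[The Exponential Pair]\label{ex:exp}
If $\mu=\Exp(1)$ and $\nu=\Exp(n)$, selecting the smallest of $n$ proposals has error zero. The Gaussian pair in the introduction reduces to this one under $x\mapsto\|x\|^2/2$.
\end{example}

We can now state the problem.
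\begin{quote}
\textbf{Question:} For integers $n,k\ge1$ and $0\le\epsilon<1$, let $N_k(n,\epsilon)$ be the least $m$ with the following property. For every pair $\mu,\nu$, if some selection rule on $n$ proposals has error at most $\epsilon$, then so does some $k$-acceptance rule on $m$ proposals. How large is $N_k(n,\epsilon)$?
\end{quote}
Both rules are held to the same error, and we put $N_k(n,\epsilon)=\infty$ if no such $m$ exists.

We record some elementary properties of \eqref{eq:rec}. The map $\Psi(x,y)=x(1-1/y)_+$ is nondecreasing in both arguments on $[0,\infty)^2$, and $\Psi(x,y)\le x$. By induction, $b_k(m)$ lies in $[0,n]$ and is nonincreasing in both $k$ and $m$. It follows that $b_k(m)-b_k(m+1)\le1$. If $k\ge1$ and $b_k(m+1)>0$, then
\begin{equation}\label{eq:c}
b_k(m+1)=b_k(m)-c_k(m),\qquad\text{where}\quad c_k(m):=\frac{b_k(m)}{b_{k-1}(m)}\in(0,1].
\end{equation}

\section{Sample Complexity with $k$ Acceptances}\label{sec:main}

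We first state an upper bound and a matching lower bound in terms of the array \eqref{eq:rec}, and then turn them into explicit rates. The two central arguments are short and appear in this section. The remaining proofs are in Appendix~\ref{app:main}.

\begin{theorem}[Upper Bound]\label{thm:upper}
If $b_k(m)=0$, then for every $\mu$ and every selection rule on $n$ proposals, there is a $k$-acceptance rule on $m$ proposals whose output has the same law.
\end{theorem}

The proof begins with a reduction to Example~\ref{ex:exp}. We call independent $\Exp(1)$ variables \emph{scores}, and we say that a rule acting on scores is \emph{$(n,\epsilon)$-good} if its output $Y$ satisfies
\[
\pp(Y>x)\le\max\{e^{-nx},\epsilon\}\qquad\text{for all }x\ge0.
\]
Lemma~\ref{lem:reduction} shows that a good $k$-acceptance rule on $m$ scores implies $N_k(n,\epsilon)\le m$. One attaches a suitably correlated score to each proposal and runs the rule on the scores. Good rules come from the following procedure.

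\paragraph{The handicapped race} The race starts from a number $V>0$, with $k$ acceptances available and $m$ scores to come. Suppose that a score $S$ arrives when $j\ge1$ acceptances remain and $i$ further scores will follow it. If
\[
S<c_j(i)\,V,
\]
the race accepts $S$ and replaces $V$ by $S$. Otherwise it discards $S$. It ends when it runs out of scores or acceptances.

\begin{lemma}\label{lem:race}
Suppose that $b_k(m)>0$ and that the initial value $V\sim\Exp(b_k(m))$ is independent of the scores. Then the final value of $V$ has law $\Exp(n)$.
\end{lemma}
\begin{proof}
By monotonicity, $b_j(i)>0$ for all $j\le k$ and $i\le m$, so the race is well defined. We claim that, conditionally on the decisions made so far, $V\sim\Exp(b_j(i))$ whenever $j$ acceptances and $i$ scores remain. This proves the lemma, because $b_j(i)=n$ when $j=0$ or $i=0$.

The claim holds at the start. Suppose that $V\sim\Exp(b_j(i+1))$, let $S$ be the next score, and put $c=c_j(i)$. Since $S/c\sim\Exp(c)$, the minimum $T=V\wedge(S/c)$ is exponential with rate $b_j(i+1)+c=b_j(i)$, by \eqref{eq:c}. Moreover, $T$ is independent of which of the two variables is smaller, and hence of the decision. If $S$ is discarded, the new value is $T\sim\Exp(b_j(i))$. If $S$ is accepted, the new value is $cT$, which has rate $b_j(i)/c=b_{j-1}(i)$.
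\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may take $m$ minimal with $b_k(m)=0$. Then $b_k(m-1)>0$, so $\beta=b_{k-1}(m-1)$ lies in $(0,1]$. Accept the first score $S_1$, and run the race from $V=S_1/\beta\sim\Exp(\beta)$ with $k-1$ acceptances and $m-1$ scores. Since $S_1\le S_1/\beta$, the last accepted score is at most the final value of the race. By Lemma~\ref{lem:race}, this rule is $(n,0)$-good. Now apply Lemma~\ref{lem:reduction}, with $\nu$ the output law of the given selection rule.
\end{proof}

\begin{example}[Two Acceptances]
For $n\ge2$ we have $b_1(i)=n(1-1/n)^i$. Let $m$ be least with $\beta=n(1-1/n)^{m-1}\le1$. The rule accepts $S_1$, and then accepts the first later score that satisfies $S_t<(1-1/n)^{m-t}S_1/\beta$, if there is one.
\end{example}

The same array gives the lower bound.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\mu=\Exp(1)$ and $\nu=\Exp(n)$. If some $k$-acceptance rule on $m$ proposals has error at most $\epsilon$, then
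\begin{equation}\label{eq:star}
e^{b_k(m)v}\le 1+nv+\epsilon e^{nv}\qquad\text{for all }v\ge0.
\end{equation}
In particular, $b_k(m)=0$ if $\epsilon=0$, and $b_k(m)\le n\log(2+U)/U$ if $U=\log(1/\epsilon)<\infty$.
\end{theorem}

The proof uses a single family of test functions.

\begin{lemma}\label{lem:moment}
Consider any sequential rule that accepts at most $k\ge0$ of $m\ge0$ scores. Let $Y$ be the smallest accepted score, with $Y=\infty$ if none is accepted. Then, for all $v\ge0$,
\[
\ee\, e^{n(Y\wedge v)}\ge e^{b_k(m)v}.
\]
\end{lemma}
\begin{proof}
By conditioning on the rule's randomness, we may assume that it is deterministic. We induct on $m$. If $k=0$ or $m=0$, both sides equal $e^{nv}$.

Now consider $k\ge1$ and $m+1$ scores. If $b_k(m+1)=0$ there is nothing to prove, so let $c=c_k(m)\in(0,1]$. Condition on $S_1=s$, where $s\ge cv$. If the rule discards $s$, the inductive hypothesis bounds the conditional expectation below by $e^{b_k(m)v}$. If it accepts $s$, the hypothesis applied with $k-1$ and $s\wedge v$ gives the lower bound
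\[
e^{b_{k-1}(m)(s\wedge v)}\ge e^{b_{k-1}(m)cv}=e^{b_k(m)v}.
\]
Since $\pp(S_1\ge cv)=e^{-cv}$, the expectation is at least $e^{(b_k(m)-c)v}=e^{b_k(m+1)v}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The function $x\mapsto e^{n(x\wedge v)}$ is nondecreasing, takes values in $[0,e^{nv}]$, and has mean $1+nv$ under $\nu$. The output is at least $Y$, so Lemma~\ref{lem:moment} gives \eqref{eq:star}. For the last two claims, let $v\to\infty$ and take $v=U/n$, respectively.
\end{proof}

Together with Example~\ref{ex:exp}, the two theorems settle the exact problem.

\begin{corollary}\label{cor:exact}
For all $n,k\ge1$, we have $N_k(n,0)=\min\{m:b_k(m)=0\}$. In particular, for $n\ge2$,
\[
N_1(n,0)=\infty\qquad\text{and}\qquad N_2(n,0)=1+\left\lceil\frac{\log n}{\log\frac n{n-1}}\right\rceil=n\log n+O(\log n).
\]
\end{corollary}

We now give explicit rates for general $k$ and $\epsilon$.

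\begin{theorem}[Iterated Logarithms]\label{thm:rates}
For all $n\ge1$, $k\ge2$ and $0\le\epsilon<1$,
\[
-3\ \le\ \frac{N_k(n,\epsilon)}{n}-\min\left\{\ilog{k-1}n,\ \ilog{k+1}\frac1\epsilon\right\}\ \le\ 17.
\]
\end{theorem}

To see where the iterated logarithm comes from, put $G_k(m)=n/b_k(m)$. This is the factor by which the race multiplies the rate of $V$. We show that $G_1(m)$ is roughly $e^{m/n}$, and that each further acceptance roughly exponentiates the factor. An exact sampler spends its first acceptance on a score of rate $1$, so it needs $G_{k-1}\ge n$. An approximate sampler can instead spend $O(n)$ scores and one acceptance to reach rate $n/\log\log(1/\epsilon)$, apart from a tail that it may ignore. It then needs only $G_{k-1}\ge\log\log(1/\epsilon)$.

Theorem~\ref{thm:rates} does not resolve overheads smaller than a constant factor. For this range, let $K(n,s)$ be the least $k$ with $N_k(n,0)\le n+s$.

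\begin{theorem}[Few Extra Proposals]\label{thm:few}
For all $n\ge1$, we have $K(n,0)=n$. For every $\eta>0$ there is a constant $C_\eta$ such that, for all integers $1\le s\le n$,
\[
(e-\eta)\log\frac ns+\log^*n-C_\eta\ \le\ K(n,s)\ \le\ e\log\frac ns+\log^*n+12.
\]
\end{theorem}

Thus a single extra proposal reduces the number of acceptances from $n$ to $(e+o(1))\log n$, at no cost in accuracy.

The scores in Lemma~\ref{lem:reduction} are obtained from an existence theorem and depend on the law of a likelihood ratio under $\mu$. Our general results therefore concern sample complexity and not running time. In one important case the scores are explicit. If $\nu$ is the best-of-$n$ law for a reward $R$ with continuous distribution function $F$, one can take $S=-\log F(R)$ and output the last accepted proposal to obtain a reward that stochastically dominates the reward under $\nu$. This is the setting of the next section.

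\section{Prophet Inequalities}\label{sec:prophet}

A gambler sees $m$ i.i.d.\ nonnegative rewards from a known distribution with finite mean. She may choose at most $k$ of them as they arrive, and she is paid the largest one chosen \citep{AS00}. Let $P_k(n,\epsilon)$ be the least $m$ such that, for every such distribution, she can earn in expectation at least $1-\epsilon$ times the expected maximum of $n$ rewards. For $k=1$ this is the \emph{competition complexity} studied in \citep{BCDV24}, where it is shown to be unbounded at $\epsilon=0$. We are not aware of an earlier finite bound on $P_k(n,0)$ for any $2\le k<n$.

\begin{theorem}\label{thm:prophet}
For all $n,k\ge1$, we have $P_k(n,0)=\min\{m:b_k(m)=0\}$. For $k\ge2$ and $0\le\epsilon<1$, the bounds of Theorem~\ref{thm:rates} hold with $P_k(n,\epsilon)$ in place of $N_k(n,\epsilon)$.
\end{theorem}

The proof is in Appendix~\ref{app:prophet}. The optimal strategy at $\epsilon=0$ uses only the quantiles of the rewards, and its payoff stochastically dominates the prophet's. The lower bound holds already for bounded rewards. By Theorem~\ref{thm:few}, a gambler who sees just one more reward than the prophet can match him on every distribution with $(e+o(1))\log n$ choices, and the constant $e$ is optimal.

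For $\epsilon>0$, we have determined $N_k$ and $P_k$ only up to an additive $O(n)$. We do not know whether they admit an exact description like that of Corollary~\ref{cor:exact}.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Approximate Rejection Sampling} The selection model and its minimax rates under an $f$-divergence constraint are due to Block and Polyanskiy \citep{BP23}; see \citep{FW24,HBL25} for refinements. Their lower bound in terms of the $\mathcal E_\gamma$ divergence, combined with the analysis of truncated rejection sampling in \citep{HBL25}, gives a comparison for each fixed pair. If a selection rule on $n$ proposals has error $\epsilon$, then rejection sampling with $O(n\log(1/\epsilon))$ proposals has error $O(\epsilon)$. Shin, Pang and Jun \citep{SPJ26} obtain the guarantee of the best truncation level without tuning. Their rule has the same output law as independent Metropolis--Hastings, and it places no limit on the number of acceptances. Optimal sequential rules with one acceptance have been developed for speculative decoding \citep{Quota26}. Causal and noncausal samplers with an unbounded supply of proposals are compared in \citep{LV18,GF24}, and exponential races are a standard tool in that literature \citep{LEG18}.

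The inequality $P_{X_{\jstar}}(A)\le1-(1-\mu(A))^n$ is Border's condition from auction theory \citep{Border91}, whose majorization form is developed in \citep{KMS21}. Lemma~\ref{lem:reduction} combines it with the comparison of experiments of Blackwell \citep{Blackwell53} and Strassen \citep{Strassen65}.

\paragraph{Prophet Inequalities} The one-choice result of \citep{BCDV24} has been extended to non-identical rewards \citep{BCD24} and to minimization \citep{AB26}. The growing thresholds in Lemma~\ref{lem:first} follow the idea behind these $\log\log$ bounds. The problem in which the gambler keeps the best of $k$ choices is studied in \citep{AS00,AGS04,Harb23}, and for minimization in \citep{ABF26}. In those works the gambler and the prophet see the same number of values. Competition complexity has also been studied when the gambler is paid the \emph{sum} of her choices \citep{KM26}, which is a different objective.

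\paragraph{Recursive Trees} The continuous analogue of \eqref{eq:rec} is $G_k(z)=\exp\int_0^zG_{k-1}$. This recursion counts recursive trees of bounded height \citep{Drmota09}, and the constant $e$ in Theorem~\ref{thm:few} is the constant in the height of a random recursive tree \citep{Pittel94}. We use no results from these papers. The truncation in Appendix~\ref{app:few} is a standard device for locating the front of a branching process.

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Reduction to Scores}

We use the following theorem of Strassen \citep{Strassen65}; see also \citep[Theorem 4.A.5]{SS07}. If $R$ and $R'$ are integrable real random variables with $\ee(R-\gamma)_+\le\ee(R'-\gamma)_+$ for all $\gamma\in\mathbb R$, then they can be coupled so that $\ee[R'\mid R]\ge R$ almost surely.

\begin{lemma}\label{lem:reduction}
If there is an $(n,\epsilon)$-good $k$-acceptance rule on $m$ scores, then $N_k(n,\epsilon)\le m$.
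\end{lemma}
\begin{proof}
Suppose that a selection rule on $n$ proposals has output law $\widetilde\nu$ with $\tv(\widetilde\nu,\nu)\le\epsilon$. The minimum of the measures $\widetilde\nu$ and $\nu$ has mass at least $1-\epsilon$. Scale it down to a measure $\nu_0$ of mass exactly $1-\epsilon$. The output can lie in a set $A$ only if some proposal does, so
\begin{equation}\label{eq:border}
\nu_0(A)\le\min\{1-(1-\mu(A))^n,\ 1-\epsilon\}.
\end{equation}
In particular $\nu_0\ll\mu$, and we write $r=d\nu_0/d\mu$. The output $Y$ of the good rule is one of $m$ scores, so its law has a density $\rho$ with respect to $\Exp(1)$.

Let $X\sim\mu$ and $S\sim\Exp(1)$. For $\gamma\ge0$, put $A=\{r>\gamma\}$ and choose $x\in[0,\infty]$ with $1-e^{-x}=\mu(A)$. Goodness and \eqref{eq:border} give $\nu_0(A)\le\pp(Y\le x)$. Hence
\[
\ee(r(X)-\gamma)_+=\nu_0(A)-\gamma\mu(A)\le\ee\big[(\rho(S)-\gamma)\I[S\le x]\big]\le\ee(\rho(S)-\gamma)_+ .
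\]
The outer inequality also holds for $\gamma<0$, because $\ee\, r(X)\le1=\ee\,\rho(S)$.

We now couple $X$ and $S$. Given $X$, draw $R'$ from its conditional law given $R=r(X)$ in Strassen's coupling. Then draw $S$ from its conditional law given $\rho(S)=R'$. In this coupling $S\sim\Exp(1)$ and $\ee[\rho(S)\mid X]\ge r(X)$.

Attach a score $S_t$ to each proposal $X_t$ in this way, independently over $t$, and run the good rule on the scores. This is a $k$-acceptance rule; let $\jstar$ be the index it outputs. Fix a measurable set $A$ and let $q(s)=\pp(X\in A\mid S=s)$. Given the scores, $\jstar$ is independent of the proposals, so
\[
\pp(X_{\jstar}\in A)=\ee\,q(Y)=\ee[\rho(S)q(S)]=\ee\big[\rho(S)\I[X\in A]\big]\ge\nu_0(A).
\]
Both $P_{X_{\jstar}}$ and $\nu$ dominate a measure of mass $1-\epsilon$. Their total variation distance is therefore at most $\epsilon$.
\end{proof}

\subsection{Growth of the Array}

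Recall that $G_k(m)=n/b_k(m)\in[1,\infty]$ is nondecreasing in $k$ and $m$. For real $a>0$, let $b^a_k(m)$ denote the array \eqref{eq:rec} with $a$ in place of $n$.

\begin{lemma}\label{lem:restart}
If $b_k(m)\le a$, then $b_{k+j}(m+i)\le b^a_j(i)$ for all $i,j\ge0$. In particular, if $G_k(m)\ge g>0$, then $G_{k+1}(m+i)\ge ge^{gi/n}$.
\end{lemma}
\begin{proof}
When $i=0$ or $j=0$, the first claim follows from the monotonicity of the array. The general case follows by induction on $i$, since $\Psi$ is monotone. For the second claim, take $a=n/g$ and note that $b_1^a(i)\le ae^{-i/a}$.
\end{proof}

\begin{lemma}\label{lem:up}
For every $j\ge1$ and $L\in[1,n]$, there is an $m\le n(\ilog{j}L+5)$ with $G_j(m)\ge L$.
\end{lemma}
\begin{proof}
Since $\ilog1x\le\max\{1,x-1\}$, we have $\ilog nL=1$. We may therefore assume that $j\le n$. Put $x_i=\ilog{j-i}L$ for $0\le i\le j$, so that $x_i\ge1$ and $x_{i+1}\le e^{x_i}$. Define
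\[
m_1=\lceil nx_0\rceil,\qquad m_{i+1}=m_i+\lceil 2^{2-i}n\rceil .
\]
We claim that $G_i(m_i)\ge2^{i-1}x_i$ for $1\le i\le j$. Lemma~\ref{lem:restart} with $G_0(0)=1$ gives $G_1(m_1)\ge e^{x_0}\ge x_1$. Given the claim for $i$, the same lemma gives
\[
G_{i+1}(m_{i+1})\ge2^{i-1}x_ie^{2x_i}\ge2^ie^{x_i}\ge2^ix_{i+1}.
\]
Thus $G_j(m_j)\ge L$, and $m_j\le nx_0+4n+j\le n(x_0+5)$.
\end{proof}

\begin{lemma}\label{lem:down}
Let $j\ge1$ and $m\ge0$. Then
\begin{equation}\label{eq:down}
G_j(m)\ge\tfrac12\min\{n,\log G_{j+1}(m)\}.
\end{equation}
Consequently, if $L\in[1,n]$ and $G_{j+i}(m)\ge L/4$ for some $i\ge0$, then $G_j(m)\ge\frac14\ilog iL$.
\end{lemma}
\begin{proof}
For \eqref{eq:down}, we may assume that $G_j(m)\le n/2$, so that $b_j(t)\ge2$ for all $t\le m$. Since $b_{j-1}\le n$, we have $b_j(m)\le(1-1/n)^{m-t}b_j(t)$. Using $-\log(1-z)\le2z$ on $[0,\frac12]$, we obtain
\[
\log G_{j+1}(m)\le\sum_{t<m}\frac2{b_j(t)}\le\frac2{b_j(m)}\sum_{t<m}\left(1-\frac1n\right)^{m-t}\le2G_j(m).
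\]
For the second claim, it suffices by iteration to treat $i=1$. If $\ilog1L\le4$, the claim holds because $G_j\ge1$. Otherwise \eqref{eq:down} gives $G_j(m)\ge\frac12(\log L-\log4)\ge\frac14\log L$.
\end{proof}

\subsection{Upper Bound in Theorem~\ref{thm:rates}}

The next lemma describes how the approximate sampler uses its first acceptance.

\begin{lemma}\label{lem:first}
Let $a\ge1$ be an integer and let $v>0$. There is a $1$-acceptance rule on at most $6a\ilog1(av)$ scores whose output $W$ satisfies $\pp(W>x)\le e^{-ax}$ for all $0\le x\le v$.
\end{lemma}
\begin{proof}
The rule accepts the first score that falls below its threshold, and it accepts the last score if it gets that far. The first $2a$ thresholds equal $\theta=1/(2a)$. They are followed by $\tau_j=(1+1/a)^j/a$ for $0\le j\le J$, where $J=\lceil2a\ilog1(av)\rceil$. Since $\log(1+1/a)\ge1/(2a)$, we have $\tau_J\ge v$. The number of scores is $2a+J+1\le6a\ilog1(av)$.

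Suppose first that $x\le\theta$. One of the first $2a$ scores is accepted with probability $1-e^{-1}\ge\frac12$, and it is then distributed as $\Exp(1)$ conditioned to lie below $\theta$. By concavity of $1-e^{-x}$,
\[
\pp(W\le x)\ge\frac12\cdot\frac{1-e^{-x}}{1-e^{-\theta}}\ge\frac x{2\theta}=ax\ge1-e^{-ax}.
\]
Now suppose that $\theta<x\le v$, and let $j$ be least with $\tau_j\ge x$. All thresholds before $\tau_j$ are below $x$, so $W>x$ requires all the corresponding scores to be discarded. These thresholds sum to $1+\sum_{i<j}\tau_i=a\tau_j\ge ax$. Hence $\pp(W>x)\le e^{-ax}$.
\end{proof}

Put $L=\min\{n,\ilog2(1/\epsilon)\}$, so that the minimum in Theorem~\ref{thm:rates} equals $\ilog{k-1}L$. We exhibit an $(n,\epsilon)$-good $k$-acceptance rule on at most $n(\ilog{k-1}L+17)$ scores. The upper bound then follows from Lemma~\ref{lem:reduction}. By Lemma~\ref{lem:up}, there is an $m_2\le n(\ilog{k-1}L+5)$ with
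\[
\beta:=b_{k-1}(m_2)\le n/L .
\]
If $\beta\le1$, then $b_k(m_2+1)=0$, and the proof of Theorem~\ref{thm:upper} gives an $(n,0)$-good rule on at most $m_2+1$ scores. This covers the case $L=n$, and it shows in particular that
\begin{equation}\label{eq:exactupper}
N_k(n,0)\le n(\ilog{k-1}n+6).
\end{equation}

Otherwise $L<n$, so $\epsilon>0$ and $L=\ilog1U$ with $U=\log(1/\epsilon)$. Put $v=U/n$ and $a=\lceil n/L\rceil$. Then $\beta\le a\le\min\{n,2n/L\}$. We first run the rule of Lemma~\ref{lem:first}. It uses at most $6(2n/L)\ilog1U=12n$ scores and accepts one score $W$.

The distribution function $F$ of $W$ is continuous, so $V=-\beta^{-1}\log(1-F(W))$ has law $\Exp(\beta)$. Moreover,
\[
1-F(W)\le1-F(W\wedge v)\le e^{-\beta(W\wedge v)},
\]
so $V\ge W\wedge v$. We run the race from $V$, with $k-1$ acceptances and $m_2$ fresh scores, and output the last accepted score $Y$. By Lemma~\ref{lem:race}, the final value $Z$ of the race has law $\Exp(n)$.

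If the race accepts a score, then $Y=Z$. If it does not, then $Y=W$ and $Z=V$. In both cases $Y\wedge v\le Z$. Therefore $\pp(Y>x)\le\max\{e^{-nx},e^{-nv}\}$, and $e^{-nv}=\epsilon$. The rule is $(n,\epsilon)$-good and uses at most $12n+m_2$ scores. \qed

\subsection{Lower Bound in Theorem~\ref{thm:rates}}

Keep the notation $L$ and $U$. By Example~\ref{ex:exp} and Theorem~\ref{thm:lower}, it suffices to show that \eqref{eq:star} implies $m\ge n(\ilog{k-1}L-3)$. We may assume that $\ilog{k-1}L>3$. Then $n\ge L>4$ and $\ilog{k-1}L=\log\ilog{k-2}L$.

If $\epsilon=0$, then \eqref{eq:star} gives $G_k(m)=\infty$. If $\epsilon>0$, then $\log U\ge L>4$, and \eqref{eq:star} gives $G_k(m)\ge U/\log(2+U)\ge\sqrt U$. In both cases \eqref{eq:down} yields $G_{k-1}(m)\ge L/4$. Lemma~\ref{lem:down} then gives $G_1(m)\ge\frac14\ilog{k-2}L$. On the other hand,
\[
\log G_1(m)=m\log\frac n{n-1}\le\frac m{n-1}.
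\]
Since $\ilog{k-1}L\le n$, we conclude that
\[
m\ge(n-1)\big(\ilog{k-1}L-\log4\big)\ge n\big(\ilog{k-1}L-3\big).\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:few}}\label{app:few}

By Corollary~\ref{cor:exact}, $K(n,s)$ is the least $k$ with $b_k(n+s)=0$. Put
\[
d_k(m)=b_k(m)-(n-m).
\]
By the properties in Section~\ref{sec:setup}, $d_k(m)$ is nonnegative, nondecreasing in $m$ and nonincreasing in $k$. For $k\ge1$ and $u=n-m\ge1$, the recursion \eqref{eq:rec} becomes
\begin{equation}\label{eq:d}
d_k(m+1)=d_k(m)+\frac{d_{k-1}(m)-d_k(m)}{u+d_{k-1}(m)} .
\end{equation}
The right side equals $\Psi(u+d_k(m),u+d_{k-1}(m))-(u-1)$. It is therefore nondecreasing in both $d_k(m)$ and $d_{k-1}(m)$.

\paragraph{No extra proposals} Induction on $m$ in \eqref{eq:d} shows that $d_k(m)=0$ whenever $m\le\min\{k,n\}$. Starting from $d_0(1)=1$, it then shows that $d_k(k+1)>0$ for all $k<n$. Hence $b_n(n)=0$, while $b_k(n)=d_k(n)>0$ for $k<n$. This proves that $K(n,0)=n$.

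\paragraph{Upper bound} From \eqref{eq:d} we have $d_k(m+1)\le(1-1/u)d_k(m)+d_{k-1}(m)/u$. We also have $d_0(m)=m$ and $d_k(0)=0$. Induction on $m=n-r$ gives, for $1\le r\le n$ and all $k\ge0$,
\[
d_k(n-r)\le ne^{-k}\prod_{u=r+1}^n\left(1+\frac{e-1}u\right)\le re^{-k}\left(\frac nr\right)^e .
\]
So $b_{k_0}(n-r)\le2r$ for $k_0=\lceil e\log(n/r)\rceil$.

If $s<13$, take $r=1$. Since $b^2_2(2)=0$, Lemma~\ref{lem:restart} gives $b_{k_0+2}(n+1)=0$. Here $k_0+2\le e\log(n/s)+e\log13+3$, which is within the claimed bound.

If $s\ge13$, take $r=\lfloor s/13\rfloor\ge s/26$ and $k_1=\log^*n+2$. Since $2r\le n$, the bound \eqref{eq:exactupper} with $2r$ in place of $n$ gives $b^{2r}_{k_1}(14r)=0$. Lemma~\ref{lem:restart} then gives $b_{k_0+k_1}(n+13r)=0$. As $13r\le s$ and $e\log26<9$, we obtain $K(n,s)\le e\log(n/s)+\log^*n+12$.

\paragraph{Lower bound} We may assume that $n\ge2$. Fix $\alpha\in(1,e)$. All constants below depend only on $\alpha$. Since $\alpha\log\alpha-\alpha+1<1$, we can choose $\delta\in(0,1)$ with
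\[
\kappa:=\alpha\log(\alpha(1+\delta))-\alpha+\frac1{1+\delta}<1.
\]
For an integer $Q\ge2$, put $J=\lceil\alpha\log Q\rceil$. By Stirling's formula, a Poisson variable with mean $(\log Q)/(1+\delta)$ equals $J$ with probability $Q^{-\kappa+o(1)}$ as $Q\to\infty$. Fix $Q$ so large that this probability is at least $2/Q$.

Let $B_t$ be a sum of independent Bernoulli variables with parameters $p_u=1/((1+\delta)u)$, for $t<u\le Qt$. As $t\to\infty$, $B_t$ converges in law to this Poisson variable. So there is an integer $t_0\ge1$ such that $\pp(B_t\ge J)\ge1/Q$ for all $t\ge t_0$. Put $c=\delta/Q$. We claim that, for all $k\ge0$ and all integers $t\ge t_0$ with $Qt\le n$,
\begin{equation}\label{eq:renorm}
d_k(n-Qt)\ge cQt\quad\Longrightarrow\quad d_{k+J}(n-t)\ge ct .
\end{equation}

To prove this, let $A=cQt=\delta t$ and $\varphi_j(m)=d_{k+j}(m)\wedge A$. By hypothesis, $\varphi_0(m)=A$ for all $m\ge n-Qt$. Let $j\ge1$ and $t<u=n-m\le Qt$. Then $\varphi_j(m)\le\varphi_{j-1}(m)\le\delta u$, so the monotonicity of \eqref{eq:d} gives
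\[
d_{k+j}(m+1)\ge\varphi_j(m)+\frac{\varphi_{j-1}(m)-\varphi_j(m)}{u+\varphi_{j-1}(m)}\ge(1-p_u)\varphi_j(m)+p_u\varphi_{j-1}(m).
\]
The right side is at most $A$, so it is also a lower bound on $\varphi_j(m+1)$. The upper tail probabilities of a sum of independent Bernoulli variables satisfy the same recursion with equality. By induction on $m$, we get $\varphi_J(n-t)\ge A\,\pp(B_t\ge J)\ge ct$, which proves \eqref{eq:renorm}.

Now put $t=\max\{t_0,\lceil2s/c\rceil\}=O(s)$. Let $h$ be the largest nonnegative integer with $Q^ht\le n/2$, or $h=0$ if there is none. Put $k_0=\max\{hJ,1\}$, so that $k_0\ge\alpha\log(n/s)-O(1)$. We claim that
\[
G_{k_0}(n+s)\le16n/s .
\]
If $h=0$, this holds because $G_1(n+s)\le(1-1/n)^{-2n}\le16$. If $h\ge1$, we start from $d_0(n-Q^ht)=n-Q^ht\ge cQ^ht$ and apply \eqref{eq:renorm} $h$ times. This gives $d_{k_0}(n-t)\ge ct\ge2s$, and so $b_{k_0}(n+s)=d_{k_0}(n+s)-s\ge s$.

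Finally, let $K=K(n,s)$. Then $G_K(n+s)=\infty$, so $K>k_0$. Lemma~\ref{lem:down} with $L=n$ gives $\ilog{K-k_0}n\le64n/s$. Therefore
\[
K\ge k_0+\log^*n-\log^*(64n/s)\ge\alpha\log\frac ns+\log^*n-\log^*(64n/s)-O(1).
\]
Since $\log^*(64y)=o(\log y)$ as $y\to\infty$, taking $\alpha>e-\eta$ completes the proof. \qed

\section{Proofs from Section~\ref{sec:prophet}}\label{app:prophet}

\begin{proof}[Proof of Theorem~\ref{thm:prophet}]
The upper bounds in Corollary~\ref{cor:exact} and Theorem~\ref{thm:rates} were proved by exhibiting good rules, and the lower bounds used only \eqref{eq:star}. It therefore suffices to show that a good rule gives a strategy for the gambler, and that the gambler's guarantee implies \eqref{eq:star}. Let $Z\sim\Exp(n)$.

By the quantile transform, with randomization at atoms, the gambler can attach to each reward a score $S\sim\Exp(1)$ such that the reward equals $g(S)$ for a fixed nonincreasing function $g\ge0$. The maximum of $n$ rewards then has the law of $g(Z)$. The output $Y$ of an $(n,\epsilon)$-good rule satisfies
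\[
\pp(Y\le x)\ge\min\{1-e^{-nx},1-\epsilon\}\ge(1-\epsilon)\pp(Z\le x).
\]
Each set $\{g>y\}$ is an initial interval, and $Y$ and $Z$ have no atoms. Integrating over $y$ gives $\ee\,g(Y)\ge(1-\epsilon)\ee\,g(Z)$.

Conversely, fix $v\ge0$ and consider the bounded rewards $g(S)$ with $g(s)=e^{nv}-e^{n(s\wedge v)}$. A strategy with $k$ choices is a sequential rule on the scores, and it earns $g(Y)$, with $Y$ as in Lemma~\ref{lem:moment}. If it earns a $1-\epsilon$ fraction of $\ee\,g(Z)=e^{nv}-1-nv$, then
\[
e^{b_k(m)v}\le\ee\,e^{n(Y\wedge v)}\le\epsilon e^{nv}+(1-\epsilon)(1+nv).
\]
This implies \eqref{eq:star}.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AGS04} D.~Assaf, L.~Goldstein and E.~Samuel-Cahn. Two-choice optimal stopping. \emph{Advances in Applied Probability} 36, 2004.
\bibitem{AS00} D.~Assaf and E.~Samuel-Cahn. Simple ratio prophet inequalities for a mortal with multiple choices. \emph{Journal of Applied Probability} 37, 2000.
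\bibitem{AB26} Y.~Azar and I.~Biran. Competition complexity of min-prophet inequalities. arXiv:2611.39782, 2026.
\bibitem{ABF26} Y.~Azar, I.~Biran and A.~Fiat. Multi choice min prophet. arXiv:2607.05085, 2026.
\bibitem{Blackwell53} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 1953.
\bibitem{BP23} A.~Block and Y.~Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. \emph{COLT}, 2023.
\bibitem{Border91} K.~C. Border. Implementation of reduced form auctions: a geometric approach. \emph{Econometrica} 59, 1991.
\bibitem{BCD24} J.~Brustle, J.~Correa, P.~D\"utting, T.~Ezra, M.~Feldman and V.~Verdugo. The competition complexity of prophet inequalities. arXiv:2402.11084, 2024.
\bibitem{BCDV24} J.~Brustle, J.~Correa, P.~D\"utting and V.~Verdugo. The competition complexity of dynamic pricing. \emph{Mathematics of Operations Research} 49, 2024.
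\bibitem{Drmota09} M.~Drmota. The height of increasing trees. \emph{Annals of Combinatorics} 12, 2009.
\bibitem{FW24} G.~Flamich and L.~Wells. Some notes on the sample complexity of approximate channel simulation. Preprint, 2024.
\bibitem{GF24} D.~Goc and G.~Flamich. On channel simulation with causal rejection samplers. \emph{ISIT}, 2024.
\bibitem{Harb23} E.~Harb. New prophet inequalities via Poissonization and sharding. arXiv:2307.00971, 2023.
\bibitem{HBL25} A.~Huang, A.~Block, Q.~Liu, N.~Jiang, A.~Krishnamurthy and D.~J. Foster. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. \emph{ICML}, 2025.
\bibitem{KMS21} A.~Kleiner, B.~Moldovanu and P.~Strack. Extreme points and majorization: economic applications. \emph{Econometrica} 89, 2021.
\bibitem{KM26} J.~Kong and K.~Murthy. Multiunit i.i.d.\ prophet inequalities via extreme value asymptotics. arXiv:2602.18756, 2026.
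\bibitem{LEG18} C.~T. Li and A.~El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory} 64, 2018.
\bibitem{LV18} J.~Liu and S.~Verd\'u. Rejection sampling and noncausal sampling under moment constraints. \emph{ISIT}, 2018.
\bibitem{Pittel94} B.~Pittel. Note on the heights of random recursive trees and random $m$-ary search trees. \emph{Random Structures \& Algorithms} 5, 1994.
\bibitem{Quota26} QuotaAccept: exact and optimal sequential verification for multi-candidate speculative decoding. arXiv:2612.31275, 2026.
\bibitem{SS07} M.~Shaked and J.~G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.
\bibitem{SPJ26} S.~Shin, J.~Pang and K.-S. Jun. Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.
\bibitem{Strassen65} V.~Strassen. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 1965.
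\bibitem{vN51} J.~von Neumann. Various techniques used in connection with random digits. \emph{National Bureau of Standards Applied Mathematics Series} 12, 1951.
\end{thebibliography}

\end{document}
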